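\documentclass[a4paper]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\ExpTime}{\textsc{ExpTime}}
\newcommand{\NExpTime}{\textsc{NExpTime}}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\Pow}{\mathcal{P}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\FL}{\mathbf{F}}
\newcommand{\Adm}{\mathsf{Adm}}
\newcommand{\tgt}{\mathsf{tgt}}
\newcommand{\tp}{\mathsf{tp}}
\newcommand{\Win}{\mathsf{Win}}
\newcommand{\cone}{\mathsf{cone}}
\newcommand{\gA}{\mathsf{A}}
\newcommand{\gE}{\mathsf{E}}
\newcommand{\sx}{\mathsf{x}}
\newcommand{\sy}{\mathsf{y}}
\newcommand{\lc}{\mathsf{c}}
\newcommand{\lh}{\mathsf{h}}
\newcommand{\lv}{\mathsf{v}}
\spnewtheorem{algorithm}{Algorithm}{\bfseries}{\upshape}

\begin{document}

\title{Satisfiability Checking\\ for Two-Way Arithmetic $\mu$-Calculi}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
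The coalgebraic $\mu$-calculus treats fixpoint logics over relational,
weighted and probabilistic systems uniformly. Hausmann and Schr\"oder
proved that its satisfiability problem is in \ExpTime{} whenever one-step
satisfiability can be checked in exponential time. Their theorem is
confined to modalities that look forward. We extend it to logics with
converse modalities and the universal modality, assuming the same bound for
a one-step problem with one distinguished edge. For formulas of size~$n$
and alternation depth~$k$, also under global assumptions, the running time
remains $2^{\bigO(nk\log n)}$ times the cost of a one-step check. This
yields \ExpTime{} bounds for the $\mu$-calculus with monotone linear
inequalities over numbers of successors and predecessors in locally finite
multigraphs, and for the probabilistic $\mu$-calculus with monotone
polynomial inequalities over forward and time-reversed probabilities, where
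the invariant measure may be infinite. Under a further one-step condition,
called absorption, converse can be combined with nominals. Thus the
probabilistic $\mu$-calculus with monotone polynomial inequalities,
relational converse and nominals is in \ExpTime. In contrast, nominals make
the two-way real-weighted $\mu$-calculus with three edge labels undecidable
if both ends of each edge must carry the same weight.
\end{abstract}

\section{Introduction}

Fixpoint logics describe the long-term behaviour of a system by iterating
statements about single steps. There are two common ways of strengthening
these statements. \emph{Converse} modalities refer to predecessors as well
as successors; they express properties of the past and the inverse roles of
description logics~\cite{Vardi98,BLMV08}. \emph{Arithmetic} modalities
count or weigh the neighbours of a state and compare the results by linear
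or polynomial inequalities~\cite{KPS22}. This paper is about $\mu$-calculi
that have both.

Arithmetic $\mu$-calculi are instances of the coalgebraic
$\mu$-calculus~\cite{CKP11}, in which a functor specifies the type of
systems and predicate liftings interpret the modalities. Hausmann and
Schr\"oder~\cite{HS19} proved that satisfiability in such a calculus is in
\ExpTime{} if its \emph{one-step satisfiability problem}, which concerns a
single state and its successors, is solvable in exponential time. They
later admitted unguarded formulas~\cite{HS24} and lowered the running time
to that of $2^{\bigO(nk\log n)}$ one-step checks~\cite{HS21}, for formulas
of size~$n$ and alternation depth~$k$. These results do not cover converse:
in a coalgebra, the structures at different states can be chosen
independently, while converse ties the two ends of an edge together. The
two-way results known to us concern particular logics. The relational
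$\mu$-calculus with converse is in \ExpTime~\cite{Vardi98}. It remains so
with either nominals~\cite{SV01} or graded modalities~\cite{BLMV08}, and is
undecidable with both~\cite{BP04}. Presburger constraints have been
combined with converse in the absence of fixpoints~\cite{BF22,LT24}, and
Presburger and polynomial constraints with nominals in the absence of both
fixpoints and converse~\cite{KPS22}.

Our aim is a generic theorem for two-way logics. We equip coalgebras with
an underlying graph, and let the one-step problem specify one distinguished
edge, which stands for the edge to the parent in a tree model. If this
problem is solvable in time $t(n)$, then satisfiability of nominal-free
formulas with converse and the universal modality is decidable in time
\[
  2^{\bigO((m+1)nk\log n)}\cdot t(n),
\]
where $m$ counts the existential uses of the universal modality
(Theorem~\ref{thm:main}). Global assumptions do not contribute to~$m$. The
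theorem of Hausmann and Schr\"oder, with its improved running time, is the
case where $m=0$ and the graph imposes no constraints. A second part of the
theorem admits nominals, which then also count towards~$m$. It requires
countable branching and a short description of the additional edges that a
state can \emph{absorb} without violating its modal constraints.

The applications are the following (Corollary~\ref{cor:instances}); all
modalities are required to be monotone. To our knowledge, these \ExpTime{}
bounds are new.
\begin{itemize}
\item If a logic satisfies the hypothesis of~\cite{HS19} and contains the
  diamond of its support relation, as all five logics treated there do,
  then the converse of that relation can be added with no further
  assumption.
\item Without nominals, the bound $2^{\bigO((m+1)nk\log n)}$, including the
  cost of the arithmetic, holds for the two-way Presburger $\mu$-calculus
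  over locally finite multigraphs. It also holds for polynomial
  inequalities over real-weighted graphs, and over Markov chains and their
  time reversals with respect to a possibly infinite invariant measure.
\item The probabilistic $\mu$-calculus with polynomial inequalities stays
  in \ExpTime{} when relational converse, nominals and the universal
  modality are all added. Backward arithmetic is allowed too, if the
  backward weights share only their support with the forward ones.
\end{itemize}
The last restriction matters: with equal weights at both ends of every
edge, nominals lead to undecidability (Theorem~\ref{thm:undec}). All
results concern satisfiability over models that may be infinite.

The proof records, for each edge of a tree-like model, how the ordinal
signatures~\cite{SE89} of the formulas at its two ends compare. These
comparisons replace the detour annotations of~\cite{Vardi98}. Checking
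local order types for infinite descent is familiar from constraint temporal
logic~\cite{DD07} and size-change termination~\cite{LJB01}, and guessing
the data at named states goes back to~\cite{SV01}. What we add is the
coalgebraic treatment of converse and the absorption condition. For real
weights, we establish the latter by a linear-algebraic argument that works
even though polynomial constraints need not be convex.

Section~\ref{sec:logic} defines the logics and Section~\ref{sec:tracking}
the automata. Section~\ref{sec:alg} contains the algorithm, the main
theorem and its applications. Correctness is proved in
Section~\ref{sec:correct}, and Section~\ref{sec:limits} shows why nominals
need an additional hypothesis.

\section{The Two-Way Coalgebraic $\mu$-Calculus}\label{sec:logic}

Let $T$ be a set functor and $\Lambda$ a set of modal operators with finite
arities. Each $r$-ary $\heartsuit\in\Lambda$ is interpreted by a
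\emph{monotone predicate lifting}. This is a family of maps
$\sem{\heartsuit}_X\colon\Pow(X)^r\to\Pow(TX)$, monotone in each argument,
that is \emph{natural}: for $f\colon X\to Y$ and $\tau\in TX$,
\[
 \tau\in\sem{\heartsuit}_X(f^{-1}[A_1],\dots,f^{-1}[A_r])
 \iff Tf(\tau)\in\sem{\heartsuit}_Y(A_1,\dots,A_r).
\]
Let $R$ be a finite nonempty set of edge labels. The set of
\emph{directions} is $D=R\uplus\{\bar d\mid d\in R\}$, with
$\bar{\bar d}=d$; if $|R|=1$, we write $D=\{+,-\}$. A \emph{port set} is a
set~$H$ divided into disjoint parts $H^d$, $d\in D$. For each port set we
fix a set $\Adm(H)\subseteq TH$ of \emph{admissible} structures, invariant
under direction-preserving bijections. We call $(T,\Lambda,\Adm)$ a
\emph{two-way logic}. It is \emph{countably branching} if
$\Adm(H)=\emptyset$ for all uncountable~$H$.

\begin{definition}[Frames]
Consider a directed multigraph with edge labels in~$R$ on a set~$C$ of
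states. An edge from $x$ to $y$ with label~$d$ has two ends, called
\emph{ports}: one at~$x$, with direction~$d$ and target~$y$, and one
at~$y$, with direction~$\bar d$ and target~$x$. We write $\bar h$ for the
port opposite to~$h$, $\tgt(h)$ for the target of~$h$, and $H_x$ for the
set of ports at~$x$. A \emph{frame} is such a multigraph together with some
$\tau_x\in\Adm(H_x)$ for each $x\in C$. It \emph{induces} the coalgebra
$\xi\colon C\to TC$ given by $\xi(x)=T(\tgt|_{H_x})(\tau_x)$.
\end{definition}

\begin{definition}[Two-way coalgebraic $\mu$-calculus]
Formulas are built from atoms~$p$, nominals~$i$ and fixpoint variables~$X$
by
\begin{align*}
 \psi::={}&\bot\mid\top\mid p\mid\neg p\mid i\mid\neg i\mid
 \psi\wedge\psi\mid\psi\vee\psi\mid\heartsuit(\psi,\dots,\psi)\mid{}\\
 &\gA\psi\mid\gE\psi\mid X\mid\mu X.\,\psi\mid\nu X.\,\psi.
\end{align*}
A \emph{model} is a frame with a set of states for each atom and a single
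state for each nominal. Modal operators are evaluated in the induced
coalgebra:
\[
 \sem{\heartsuit(\phi_1,\dots,\phi_r)}
 =\xi^{-1}\bigl[\sem{\heartsuit}_C(\sem{\phi_1},\dots,\sem{\phi_r})\bigr].
\]
The \emph{global} formulas $\gA\psi$ and $\gE\psi$ say that $\psi$ holds in
every state and in some state, respectively. The remaining connectives have
their usual meaning. A closed formula is \emph{satisfiable} if it holds in
some state of some model.
\end{definition}

\noindent We assume that no variable is bound twice, but do not assume
guardedness. The size $|\psi|$ includes the representations of the modal
operators, with numbers in binary. Satisfiability of $\psi$ under a global
assumption~$\phi$ is satisfiability of $\psi\wedge\gA\phi$.

\begin{example}\label{ex:logics}
\begin{enumerate}
\item\emph{One-way logics.} Take $|R|=1$ and $\Adm(H)=TH$. Every coalgebra
  $(C,\xi)$ is then induced by a frame: use the complete directed graph
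  with loops on~$C$, and transport $\xi(x)$ along $C\cong H_x^+\subseteq
  H_x$. This gives the semantics of~\cite{HS19}.

\item\emph{Converse of the support.} A one-way logic $(T_0,\Lambda_0)$
  \emph{has a support diamond} if there is a natural transformation
  $\sigma\colon T_0\to\Pow$ such that each $\tau\in T_0X$ is in the image
  of $T_0(\sigma(\tau))\to T_0X$, and $\Lambda_0$ contains an
  operator~$\Diamond$ with
  $\sem{\Diamond}(A)=\{\tau\mid\sigma(\tau)\cap A\neq\emptyset\}$. This
  holds for the relational, graded, Presburger and both probabilistic
  calculi of~\cite{HS19}. Put $|R|=1$, $T=T_0\times\Pow$ and
  \[
    \Adm(H)=\{(\tau,H^-)\mid\tau\in T_0H,\ \sigma(\tau)=H^+\},
  \]
  and add the diamond $\Diamond^-$ and the box $\Box^-$ of the second
  component. The induced coalgebras are precisely the $T_0$-coalgebras
  $(C,\xi_0)$ expanded by the predecessor sets
  $\{y\mid x\in\sigma(\xi_0(y))\}$.

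\item\emph{The two-way Presburger $\mu$-calculus.} Let $TX$ consist of the
  families $(\theta^d)_{d\in D}$ of finite multisets over~$X$. For
  finite~$H$, the only admissible family is the one where $\theta^d$
  contains just the elements of $H^d$, once each; for infinite~$H$ there is
  none. Frames are thus locally finite multigraphs. Write $\#_d\phi$ for
  the $\theta^d$-weight of the extension of~$\phi$, and $\#_d$ for the
  total weight of~$\theta^d$. The modal formulas are
  \[
    \textstyle\sum_{j}a_j\cdot\#_{d_j}\phi_j+\sum_{d}c_d\cdot\#_d\ \ge\ b
    \qquad(a_j\in\mathbb N,\ c_d,b\in\mathbb Z).
  \]
  They include $\langle d\rangle\phi:=(\#_d\phi>0)$ and
  $[d]\phi:=(\#_d\phi\ge\#_d)$. For instance,
  $\mu X.\,p\vee(\#_+X>\#_-)$ is the least set that contains the $p$-states
  and every state with more successors in the set than it has predecessors.

\item\emph{The two-way real-weighted $\mu$-calculus.} Let $TX$ consist of
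  the families $(\theta^d)_{d\in D}$ of summable maps
  $X\to\mathbb R_{\ge0}$, with $Tf$ taking image measures. A family is
  admissible on~$H$ if each $\theta^d$ has support exactly~$H^d$. So every
  port has a positive weight, and $H$ is countable. A modal formula is a
  Boolean combination of polynomial inequalities in terms $\#_{d_j}\phi_j$
  and~$\#_d$ that defines a monotone predicate lifting. The polynomials
  have rational coefficients and may be given by arithmetic circuits.
  Monotonicity is a promise on the input; it holds for the polynomial
  modalities of~\cite{HS19}. We also consider three variants of this
  semantics, always with real-valued weights and probabilities.
  \begin{enumerate}
  \item\emph{Markov chains with relational converse.} Here $|R|=1$, models
    are countable Markov chains, and $\#_+$ is the transition probability.
    The direction~$-$ occurs only in $\langle-\rangle$ and $[-]$, which
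    range over the states with a transition of positive probability to the
    current one.
  \item\emph{Balanced frames.} These are the frames in which $h$ and
    $\bar h$ always have the same weight, that is, ordinary edge-weighted
    graphs.
  \item\emph{Markov chains with time reversal.} Here $|R|=1$, and a model
    is a countable Markov chain~$P$ with an invariant measure
    $\varpi\colon C\to(0,\infty)$, not necessarily of finite total mass.
    The terms $\#_+$ refer to~$P$, and the terms $\#_-$ to the reversed
    chain $P^*(x,y)=\varpi(y)P(y,x)/\varpi(x)$.
  \end{enumerate}
\end{enumerate}
\end{example}

\section{Diagrams and Tracking Automata}\label{sec:tracking}

Fix a closed formula~$\chi$ with Fischer--Ladner closure~$\FL$. Put
$n=\max(|\chi|,|D|)$, let $k\ge1$ bound the alternation depth of~$\chi$,
and let $m$ be the number of nominals in~$\chi$ plus the number of formulas
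$\gE\phi$ in~$\FL$. Then $m\le|\FL|\le n$.

We recall the \emph{evaluation game} on a model with a designated
state~$x_0$. Two players, $\exists$ and $\forall$, move between pairs
$(x,\psi)\in C\times\FL$ in rounds.
\begin{itemize}
\item If $\psi$ is $\bot$, $\top$, or a possibly negated atom or nominal,
  the play ends, and $\exists$ wins iff $\psi$ holds at~$x$.
\item Disjuncts are chosen by~$\exists$, conjuncts are chosen by~$\forall$,
  and fixpoints are unfolded, all without changing~$x$.
\item If $\psi=\heartsuit(\phi_1,\dots,\phi_r)$, then $\exists$ chooses
  sets $A_j\subseteq C$ with
  $\xi(x)\in\sem{\heartsuit}_C(A_1,\dots,A_r)$, and $\forall$ moves to some
  $(y,\phi_j)$ with $y\in A_j$.
\item If $\psi$ is global and $x\ne x_0$, the play moves to $(x_0,\psi)$.
  From $(x_0,\gA\phi)$ player~$\forall$, and from $(x_0,\gE\phi)$
  player~$\exists$, moves to any $(y,\phi)$.
\end{itemize}
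A player who cannot move loses. The usual priority map
$\Omega\colon\FL\to\{0,\dots,k+1\}$ is derived from alternation depth; it
is odd on least fixpoints, even on greatest fixpoints and zero elsewhere.
An infinite play is won by~$\exists$ if the largest priority occurring
infinitely often is even. Then $\psi$ holds at~$x$ iff $\exists$ wins from
$(x,\psi)$~\cite{CKP11,HS24}. This result covers the global modalities,
which are the box and diamond of the total relation; the detour
through~$x_0$ does not affect the winner. We also use that in every parity
game, $\exists$ has a positional strategy that wins from her whole winning
region~\cite{Zielonka98}.

Let $K$ be the set of odd priorities, so $|K|\le k$.

\begin{definition}[Diagrams]
A \emph{diagram} on a set~$Y$ consists of a map $\ell\colon Y\to\Pow(\FL)$
and a total preorder $\succeq_\kappa$ on $Y\times\FL$ for each
$\kappa\in K$. We write $(x,\psi)\rhd(y,\phi)$ if $\phi\in\ell(y)$ and, for
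all $\kappa\in K$ with $\kappa\ge\Omega(\psi)$,
\[
  (x,\psi)\succeq_\kappa(y,\phi),\quad
  \text{strictly if }\kappa=\Omega(\psi).
\]
Diagrams are pulled back along maps $Y'\to Y$, and in particular restricted
to subsets, in the evident way.
\end{definition}

\noindent The label $\ell(x)$ lists formulas claimed to hold at~$x$, and
$\rhd$ singles out the moves that make the required progress. Finitely many
states, the anchors, will be present in all our diagrams.

\begin{definition}[Local correctness]
An \emph{anchoring} consists of a finite set~$N$ of \emph{anchors}, an
element $x_0\in N$, and a map $\iota$ from the nominals of~$\chi$ to~$N$.
Anchors in the image of~$\iota$ are \emph{named}. In a diagram on
$Y\supseteq N$, an element $x\in Y$ is \emph{locally correct} if the
following conditions hold.
\begin{enumerate}
\item $\bot\notin\ell(x)$; $\neg p\in\ell(x)$ implies $p\notin\ell(x)$;
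  $i\in\ell(x)$ implies $x=\iota(i)$; and $\neg i\in\ell(x)$ implies
  $x\ne\iota(i)$.
\item If $\psi\in\ell(x)$ is a conjunction, a disjunction or a fixpoint,
  then $(x,\psi)\rhd(x,\phi)$ for both conjuncts~$\phi$, for some
  disjunct~$\phi$, or for the unfolding~$\phi$, respectively.
\item If $\psi\in\ell(x)$ is global, then $(x,\psi)\rhd(x_0,\psi)$. If
  $\psi=\gE\phi$, then also $(x_0,\psi)\rhd(w,\phi)$ for some $w\in N$.
\item If $\gA\phi\in\ell(x_0)$, then $(x_0,\gA\phi)\rhd(x,\phi)$.
\end{enumerate}
\end{definition}

\noindent Local correctness depends only on the restriction of the diagram
to $N\cup\{x\}$. Well-foundedness of the preorders will be checked by an
automaton. Let $\sx,\sy$ be two fresh symbols.

\begin{definition}[Tracking automaton]
An infinite word $\Gamma_0\Gamma_1\dots$ of diagrams on $\{\sx,\sy\}$ is
\emph{descending} if there are $\kappa\in K$, $j_0\in\mathbb N$ and
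formulas $\psi_j\in\FL$ such that
$(\sx,\psi_j)\succeq_\kappa(\sy,\psi_{j+1})$ holds in $\Gamma_j$ for all
$j\ge j_0$, and strictly so for infinitely many~$j$. The \emph{tracking
automaton} is the nondeterministic B\"uchi automaton that accepts the
descending words by waiting until~$j_0$, guessing $\kappa$ and
the~$\psi_j$, and recording whether the last comparison was strict.
\end{definition}

\noindent It has at most $2nk+1$ states. A B\"uchi automaton with $s$
states can be turned into a deterministic parity automaton with
$2^{\bigO(s\log s)}$ states and $\bigO(s)$ priorities, in time polynomial
in this number of states and the size of the alphabet~\cite{Piterman07}.
After complementation we obtain a deterministic parity
automaton~$\mathsf B$ that accepts exactly the words that are not
descending. It has $2^{\bigO(nk\log n)}$ states, which carry priorities
$0,\dots,c$ with $c\in\bigO(nk)$. We denote its initial state by~$q_0$ and
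its transition function by~$\delta$. A diagram on a superset of
$\{\sx,\sy\}$ is read through its restriction.

\section{Satisfiability Checking for the Two-Way Coalgebraic
$\mu$-Calculus}\label{sec:alg}

The algorithm searches for a forest-like model. A state in the forest
inherits one port from its parent and may choose the others, which leads to
the following problem.

\begin{definition}[One-step satisfiability]\label{def:onestep}
Let $V$ be a finite set of variables and $v$ a finite set of \emph{modal
literals} $\heartsuit(a_1,\dots,a_r)$ over~$V$ in which no variable occurs
twice. A \emph{solution} of~$v$ consists of a port set~$H$, a labelling
$L\colon H\to\Pow(V)$ and some $\tau\in\Adm(H)$ such that
\[
  \tau\in\sem{\heartsuit}_H(\hat a_1,\dots,\hat a_r)
  \quad\text{for all }\heartsuit(a_1,\dots,a_r)\in v,
  \qquad\text{where }\hat a=\{h\mid a\in L(h)\}.
\]
A \emph{type} is an element of $D\times\Pow(V)$; the type of $h\in H^d$ is
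$(d,L(h))$. Let $U$ be a set of types and $u$ a type. The instance $(v,U)$
is \emph{solvable} if $v$ has a solution whose ports all have types in~$U$.
The instance $(v,U,u)$ is \emph{solvable} if $v$ has a solution with a
distinguished port of type~$u$ whose other ports all have types in~$U$.

We let $t(n)\ge1$ bound the time needed to decide instances of either kind
in which $|D|$, $|V|$ and the total length of the operators in~$v$ are at
most~$n$.
\end{definition}

\noindent Unravelling a model makes many copies of the neighbours of a
named state, while the named state itself cannot be copied. It therefore
has to tolerate additional ports.

\begin{definition}[Absorption]
Let $W$ be a set of types. A solution of~$v$ is \emph{$W$-absorbing} if,
whenever at most countably many new ports with types in~$W$ are added, the
enlarged labelled port set has an admissible structure that makes it a
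solution of~$v$. An \emph{absorption list} for~$v$ is a list of pairs
$(S,W)$ of sets of types such that
\begin{itemize}
\item[(A1)] for each listed pair, $v$ has a $W$-absorbing solution whose
  ports all have types in~$S$;
\item[(A2)] if $U$ is the set of types occurring in a solution of~$v$, then
  $S\subseteq U\subseteq W$ for some listed pair.
\end{itemize}
We let $a(n)\ge1$ bound the time needed to compute an absorption list, with
$n$ as in Definition~\ref{def:onestep}.
\end{definition}

\noindent If $\chi$ contains nominals, we assume that the logic is
countably branching and that absorption lists are computable. Neither
assumption is used otherwise.

For the algorithm, let $V$ consist of the pairs $(\psi,j)$ with
$\psi=\heartsuit(\phi_1,\dots,\phi_r)\in\FL$ and $1\le j\le r$. For
elements $x,y$ of a diagram and $d\in D$, put
\begin{align*}
 v(x)&=\{\heartsuit((\psi,1),\dots,(\psi,r))\mid
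        \psi=\heartsuit(\phi_1,\dots,\phi_r)\in\ell(x)\},\\
 \tp(d,x,y)&=\bigl(d,\{(\psi,j)\in V\mid
        \psi=\heartsuit(\phi_1,\dots,\phi_r),\
        (x,\psi)\rhd(y,\phi_j)\}\bigr).
\end{align*}

\begin{definition}[Bases and nodes]
A \emph{base} consists of
\begin{itemize}
\item an anchoring with $N\subseteq\{0,\dots,m\}$;
\item a diagram $\Delta_0$ on~$N$ in which all anchors are locally correct
  and $\chi\in\ell(x_0)$;
\item for each named anchor~$o$, a pair $(S_o,W_o)$ from the absorption
  list for $v(o)$.
\end{itemize}
Given a base, a \emph{state diagram} is a diagram on $N\uplus\{\sx\}$ that
extends $\Delta_0$ and in which $\sx$ is locally correct. An \emph{edge
diagram} is a diagram $\Gamma$ on $N\uplus\{\sx,\sy\}$ whose restrictions
$\Gamma_\sx$ to $N\cup\{\sx\}$ and $\Gamma_\sy$ to $N\cup\{\sy\}$ are state
diagrams, the latter after renaming $\sy$ to~$\sx$. A \emph{node} is a
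triple $(\Delta,u,q)$ of a state diagram, a type and a state
of~$\mathsf B$. Its priority is that of~$q$. We write $Q$ for the set of
nodes and $Q_j$ for the set of nodes of priority~$j$.
\end{definition}

\noindent A node describes a state whose port to its parent has type~$u$.
Each other port either jumps to a named anchor or steps to a new child.

\begin{definition}[Options]
A node $(\Delta,u,q)$ has the following \emph{options} for each $d\in D$.
\begin{itemize}
\item For each named anchor~$o$ with $\tp(\bar d,o,\sx)\in W_o$, a
  \emph{jump} to~$o$ of type $\tp(d,\sx,o)$. These types are computed
  in~$\Delta$.
\item For each edge diagram $\Gamma$ with $\Gamma_\sx=\Delta$, a
  \emph{step} of type $\tp(d,\sx,\sy)$ that leads to the node
  $(\Gamma_\sy,\tp(\bar d,\sy,\sx),\delta(q,\Gamma))$. These types are
  computed in~$\Gamma$.
\end{itemize}
An anchor~$w$ has the following options for each $d\in D$.
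\begin{itemize}
\item For each named anchor~$o$ with $\tp(\bar d,o,w)\in W_o$, a jump
  to~$o$ of type $\tp(d,w,o)$. These types are computed in~$\Delta_0$.
\item For each state diagram $\Delta$, a step of type $\tp(d,w,\sx)$ that
  leads to the node $(\Delta,\tp(\bar d,\sx,w),q_0)$. These types are
  computed in~$\Delta$.
\end{itemize}
For a node or anchor~$\pi$ and $Z\subseteq Q$, let $U(\pi,Z)$ be the set of
types of the jumps of~$\pi$ and of those steps of~$\pi$ that lead into~$Z$.
\end{definition}

\begin{definition}[Propagation]
Define the monotone map $g\colon\Pow(Q)\to\Pow(Q)$ and the set
$\Win\subseteq Q$ by
\begin{align*}
 g(Z)&=\{\pi=(\Delta,u,q)\in Q\mid
        (v(\sx),U(\pi,Z),u)\text{ is solvable}\},\\
 \Win&=\eta_cX_c.\,\dots\,\eta_0X_0.\
        \textstyle\bigcup_{j\le c}\bigl(Q_j\cap g(X_j)\bigr),
\end{align*}
where $v(\sx)$ is computed in~$\Delta$, and $\eta_j$ is $\nu$ for even~$j$
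and $\mu$ for odd~$j$. The base is \emph{successful} if
$S_o\subseteq U(o,\Win)$ for every named anchor~$o$, and $(v(w),U(w,\Win))$
is solvable for every other anchor~$w$.
\end{definition}

\noindent By the game characterization of nested fixpoints
(see~\cite{HS21}), $\Win$ is the winning region of~$\exists$ in the
following parity game, the \emph{node game}: at a node~$\pi$, she chooses
$Z\subseteq Q$ with $\pi\in g(Z)$, and $\forall$ chooses the next node
from~$Z$.

\begin{algorithm}\label{alg:main}
Construct~$\mathsf B$. For each base, compute $\Win$ and test whether the
base is successful. Answer `satisfiable' if some base is successful, and
`unsatisfiable' otherwise.
\end{algorithm}

\begin{theorem}[Main theorem]\label{thm:main}
Consider a two-way logic whose one-step satisfiability problem is solvable
in time $t(n)$, and let $\chi,n,k,m$ be as in Section~\ref{sec:tracking}.
\begin{enumerate}
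\item If $\chi$ has no nominals, its satisfiability can be decided in time
  \[2^{\bigO((m+1)nk\log n)}\cdot t(n).\]
\item If the logic is countably branching and absorption lists are
  computable in time $a(n)$, then satisfiability of arbitrary~$\chi$ can be
  decided in time
  \[2^{\bigO((m+1)nk\log n)}\cdot a(n)^m\cdot t(n).\]
\end{enumerate}
In particular, the respective problem is in \ExpTime{} if $t(n)$, and in
the second case also $a(n)$, is at most $2^{n^{\bigO(1)}}$.
\end{theorem}

\begin{proof}
Algorithm~\ref{alg:main} is correct by Theorem~\ref{thm:correct} below, so
it remains to bound its running time. Put $M=2^{(m+1)nk\log n}$. A set of
at most $m+3$ elements carries at most
$2^{(m+3)n}((m+3)n)^{(m+3)nk}=M^{\bigO(1)}$ diagrams. There are at most
$n2^n$ types, and $\mathsf B$ is constructed in time $M^{\bigO(1)}$. Hence
there are $M^{\bigO(1)}$ nodes, each with $M^{\bigO(1)}$ options, and one
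evaluation of~$g$ takes time $M^{\bigO(1)}t(n)$.

By~\cite{HS21}, a nested fixpoint of a monotone function on the subsets of
a finite set can be computed with polynomially many evaluations and
polynomial overhead if its depth is at most the logarithm of the size of
the set. As $2^c=M^{\bigO(1)}$, we can meet this condition by padding~$Q$.
So each base is tested in time $M^{\bigO(1)}t(n)$. The bases can be
enumerated in time $M^{\bigO(1)}$ if there are no nominals, and in time
$M^{\bigO(1)}a(n)^m$ in general.\qed
\end{proof}

\noindent We now verify the hypotheses for Example~\ref{ex:logics}. The
one-step problem of a one-way logic $(T_0,\Lambda_0)$ in the sense
of~\cite{HS19} asks, given $v$ and $U'\subseteq\Pow(V)$, whether some
$\tau\in T_0U'$ satisfies the literals in~$v$ when each $a\in V$ is read as
$\{L\in U'\mid a\in L\}$. We call this the \emph{one-way problem}, and let
$t_0(n)$ be its time bound.

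\begin{lemma}\label{lem:oneway}
In items 1 and 2 of Example~\ref{ex:logics}, we can take
$t(n)=2^{\bigO(n)}+t_0(n+\bigO(1))$.
\end{lemma}

\begin{proof}
We treat instances $(v,U,u)$; for $(v,U)$, omit all references to~$u$.

For item 1, let $U'$ be the set of second components of $U\cup\{u\}$. A
solution $(H,L,\tau)$ yields the solution $TL(\tau)$ of the one-way problem
$(v,U')$ by naturality. Conversely, take $H=U\uplus\{u\}$, labelled by
second components, and transport a solution in $TU'$ along a section of the
labelling.

For item 2, the support property allows us to regard the first component of
an admissible structure as an element of $T_0H^+$ with support~$H^+$. So
the forward and backward literals can be solved separately, with $u$
assigned to the part that matches its direction. For the backward part,
discard the backward types that omit a variable~$a$ with $\Box^-a\in v$.
This part is solvable iff $u$ has not been discarded and each~$a$ with
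$\Diamond^-a\in v$ occurs in a remaining backward type of $U\cup\{u\}$.

For the forward part, start from $U'=\{L\mid(+,L)\in U\}$. If $u=(+,L_0)$,
take a fresh variable~$e$, add $L_0\cup\{e\}$ to~$U'$, and add the literal
$\Diamond e$. A solution of the forward part yields one of this one-way
problem, by adding $e$ to the label of the distinguished port and applying
naturality. Conversely, given a solution $\tau\in T_0U'$, take
$H^+=\sigma(\tau)$ and a preimage of~$\tau$ in $T_0H^+$. This preimage has
support~$H^+$ by naturality of~$\sigma$, and $\Diamond e$ ensures that the
distinguished port is present.\qed
\end{proof}

\noindent Thus Theorem~\ref{thm:main} contains the theorem of~\cite{HS19},
with the running time of~\cite{HS21}. For integer weights we use the method
of Eisenbrand and Weismantel~\cite{EW20}.

\begin{lemma}\label{lem:presburger}
For the two-way Presburger $\mu$-calculus, we can take
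$t(n)=2^{\bigO(n\log n)}$.
\end{lemma}

\begin{proof}
Let $v$ consist of $s\le n$ inequalities, with right-hand sides
$b\in\mathbb Z^s$. A port of type~$u'$ contributes a fixed vector
$w_{u'}\in\mathbb Z^s$ to the left-hand sides. Put $b'=b-w_u$ for an
instance $(v,U,u)$, and $b'=b$ for $(v,U)$. The instance is solvable iff
$b'$ is a finite sum, with repetitions, of vectors $w_{u'}$ with $u'\in U$
and negated unit vectors.

Let $B_l$ be one plus the sum of the absolute values of all numbers in the
$l$-th inequality; then $\prod_lB_l=2^{\bigO(n)}$. In the norm
$\|z\|=\max_l|z_l|/B_l$, both $b'$ and all permitted summands have norm at
most~$1$. By the Steinitz lemma~\cite{GS80}, vectors of norm at most~$1$ in
an $s$-dimensional normed space that sum to zero can be ordered so that all
partial sums have norm at most~$s$. Apply this to the summands together
with~$-b'$, and then delete~$-b'$. All partial sums now have norm at most
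$s+1$. Solvability is therefore reachability of $b'$ from~$0$ in a graph
with $\prod_l(2(s+1)B_l+1)=2^{\bigO(n\log n)}$ vertices.\qed
\end{proof}

\noindent For real weights, trying all sets of linearly many types would
take $2^{\Theta(n^2)}$ steps. The next lemma avoids this. Its proof is the
exchange argument behind lexicographic triangulations
(cf.~\cite{Sturmfels96}). We write $\cone(G)$ for the set of nonnegative
linear combinations of~$G$.

\begin{lemma}\label{lem:cones}
Given $G\subseteq\{0,1\}^s\setminus\{0\}$ with $s\ge2$, one can compute in
time $2^{\bigO(s\log s)}$ at most $(s+1)^s$ subsets of~$G$, each of size at
most~$s$, whose cones cover $\cone(G)$.
\end{lemma}

\begin{proof}
Order $G$ linearly. For $z\in\cone(G)$, let $\theta_z$ be the
lexicographically least point of the polytope
$\{\theta\in\mathbb R_{\ge0}^G\mid\sum_w\theta(w)w=z\}$, and let $G_z$ be
its support. As $\theta_z$ is a vertex, $G_z$ is linearly independent. So
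$|G_z|\le s$, and $b=\sum_{w\in G_z}w$ lies in $\{0,\dots,s\}^s$.

We claim that $\theta_b$ is the indicator vector $\mathbf 1$ of~$G_z$.
Otherwise $\theta_b$ is lexicographically smaller than~$\mathbf 1$. For
small $\varepsilon>0$, the vector
$\theta_z+\varepsilon(\theta_b-\mathbf 1)$ is then nonnegative,
represents~$z$, and is smaller than~$\theta_z$, a contradiction. Hence
$G_z=G_b$. It thus suffices to list $G_b$ for all
$b\in\{0,\dots,s\}^s\cap\cone(G)$, and each $b$ is handled by
$\bigO(|G|+1)$ linear programs of size $2^{\bigO(s)}$.\qed
\end{proof}

\begin{lemma}\label{lem:real}
For the two-way real-weighted $\mu$-calculus, we can take
$t(n)=2^{\bigO(n\log n)}$ and $a(n)=2^{\bigO(n^2)}$.
\end{lemma}

\begin{proof}
Put $s=|D|+|V|\le2n$. For a type $u=(d,L)$, define the nonzero vector
$w_u\in\{0,1\}^{D\uplus V}$ to have entry~$1$ exactly at~$d$ and at those
$a\in L$ that occur in~$v$ in a term $\#_da$. The \emph{sum} of a labelled
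port set with an admissible structure is the sum, over all ports, of the
weight of the port times the vector of its type. Its coordinates give the
values of all terms $\#_d$ and $\#_da$ in~$v$. So the structure is a
solution iff its sum satisfies the conjunction $\Phi$ of the arithmetic
conditions in~$v$.

An existential sentence over the reals with $l$ variables and $l'$
polynomials of degree at most~$2$ can be decided in time $(2l')^{\bigO(l)}$
times a polynomial in its length~\cite{Renegar92}. Introducing a variable
for each circuit gate, we can therefore test in time $2^{\bigO(n\log n)}$
whether $\Phi$ holds for some linear combination of $\bigO(n)$ given
$0/1$-vectors, with each coefficient required to be positive or to be
nonnegative.

\emph{One-step satisfiability.} Grouping ports by type shows that $(v,U,u)$
is solvable iff $\Phi(\omega w_u+z)$ holds for some $\omega>0$ and
$z\in\cone\{w_{u'}\mid u'\in U\}$. For $(v,U)$, omit the first summand. By
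Lemma~\ref{lem:cones}, this takes $(s+1)^s$ tests of the above kind.

\emph{Absorption lists.} Consider each set~$S$ of at most $2s$ types. If
$\Phi(\sum_{u\in S}\theta_uw_u)$ holds for some strictly positive
numbers~$\theta_u$, list the pair $(S,W)$ where
\[
  W=\{u'\mid w_{u'}\text{ is in the linear span of }\{w_u\mid u\in S\}\}.
\]
This takes time $2^{\bigO(n^2)}$.

For (A1), take the solution with one port of type~$u$ and weight~$\theta_u$
for each $u\in S$. Add new ports $h_1,h_2,\dots$ with types
$u_1,u_2,\dots\in W$, and write $w_{u_j}=\sum_{u\in S}c_{ju}w_u$. Since $W$
is finite, the $|c_{ju}|$ can be chosen to have a common bound. Give $h_j$
the weight $\varepsilon2^{-j}$, and change the weight of the old port of
type~$u$ to
\[
  \textstyle\theta_u-\varepsilon\sum_j2^{-j}c_{ju}.
\]
For small $\varepsilon>0$ all weights are positive. They are summable and
the sum is unchanged, so we again have a solution.

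For (A2), consider a solution with set of types~$U$. Its sum is
$z=\sum_{u\in U}\theta_uw_u$ with all $\theta_u>0$. Choose $S_1\subseteq U$
whose vectors form a basis of the span of $\{w_u\mid u\in U\}$. For small
$\varepsilon>0$, the vector $z-\varepsilon\sum_{u\in S_1}w_u$ lies in
$\cone\{w_u\mid u\in U\}$. By Carath\'eodory's theorem, it is a strictly
positive combination of the vectors of some $S_2\subseteq U$ with
$|S_2|\le s$. Hence $z$ is a strictly positive combination of the vectors
of $S=S_1\cup S_2$. So a pair $(S,W)$ is listed, and
$S\subseteq U\subseteq W$.\qed
\end{proof}

\noindent In the absence of nominals, the weights at the two ends of an
edge can be made to agree.

\begin{lemma}[Balancing]\label{lem:balance}
If a nominal-free formula of the two-way real-weighted $\mu$-calculus has a
countable model, then it has a countable balanced model.
\end{lemma}

\begin{proof}
Let $\theta_x^d(y)$ be the total weight of the $d$-ports at~$x$ with
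target~$y$ in the given model. Then $\theta_x^d(y)>0$ iff
$\theta_y^{\bar d}(x)>0$. We build a forest whose states lie over states of
the model and inherit their atoms, starting with one root over each state.

Let $z$ lie over~$x$, and consider $d,y$ with $\theta_x^d(y)>0$. If $z$ has
a parent over~$y$, reached through a $d$-port of weight~$\omega$, put
$\rho=\theta_x^d(y)-\omega$; otherwise put $\rho=\theta_x^d(y)$. Write
$\rho$ as a finite sum of positive numbers, each at most
$\theta_y^{\bar d}(x)$. For each summand, give $z$ a child over~$y$, joined
by an edge that has direction~$d$ at~$z$ and that summand as its weight at
both ends. The bound on the summands ensures that $\rho\ge0$ when the child
is processed in turn.

By construction, the $d$-ports at~$z$ with targets over~$y$ have total
weight $\theta_x^d(y)$. So the projection is a surjective morphism of the
induced coalgebras that respects atoms. Taking preimages under it commutes
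with modal operators by naturality, with global modalities by surjectivity,
and with all unions and intersections, hence with fixpoint iteration. It
therefore preserves the extensions of nominal-free formulas.\qed
\end{proof}

\begin{corollary}\label{cor:instances}
The following bounds hold for the logics of Example~\ref{ex:logics},
including the global modalities.
\begin{enumerate}
\item If a one-way logic has a support diamond and its one-way problem is
  solvable in time $2^{n^{\bigO(1)}}$, then satisfiability of nominal-free
  formulas in its extension by converse is in \ExpTime.
\item Satisfiability of nominal-free formulas is decidable in time
  $2^{\bigO((m+1)nk\log n)}$ for the two-way Presburger $\mu$-calculus, and
  for the two-way real-weighted $\mu$-calculus and each of its variants
  (a)--(c).
\item Satisfiability of formulas with nominals is decidable in time
  $2^{\bigO((m+1)n(n+k\log n))}$ for the two-way real-weighted
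  $\mu$-calculus, and for its variant (a), Markov chains with relational
  converse.
\end{enumerate}
\end{corollary}

\begin{proof}
Apart from the variants, combine Theorem~\ref{thm:main} with
Lemmas~\ref{lem:oneway}, \ref{lem:presburger} and~\ref{lem:real}. For the
variants, note that satisfiable real-weighted formulas have countable
models by Theorem~\ref{thm:correct}.

A formula~$\chi$ of variant (a) is satisfiable iff $\chi\wedge\gA(\#_+=1)$
has a real-weighted model. Indeed, a countable Markov chain can be given
arbitrary positive summable backward weights, and $\chi$ does not depend on
them. Variant (b) is covered by Lemma~\ref{lem:balance}. For variant (c),
use $\chi\wedge\gA(\#_+=1\wedge\#_-=1)$. A chain satisfying~$\chi$ and its
reversal form a real-weighted model of this formula. Conversely, by
Lemma~\ref{lem:balance}, any model of it yields a countable balanced one.
This is a doubly stochastic chain, so the counting measure is invariant,
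and the reversed chain is given by the backward weights.\qed
\end{proof}

\begin{remark}
Without nominals, the multigraph constructed in Lemma~\ref{lem:existence}
below is a forest and has no parallel edges. So the bound for the two-way
Presburger $\mu$-calculus also holds over locally finite Kripke frames.
\end{remark}

\section{Soundness and Completeness}\label{sec:correct}

We keep the assumptions of Section~\ref{sec:alg} and show that
Algorithm~\ref{alg:main} gives the right answer.

\begin{theorem}[Soundness and completeness]\label{thm:correct}
The formula $\chi$ is satisfiable iff some base is successful. If it is
satisfiable and the logic is countably branching, then it has a countable
model.
\end{theorem}

\begin{proof}
A successful base yields a frame by the Existence Lemma
(Lemma~\ref{lem:existence}), countable if the logic is countably branching.
By the Truth Lemma (Lemma~\ref{lem:truth}), this frame carries a model
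of~$\chi$. The converse is Lemma~\ref{lem:sound}.\qed
\end{proof}

\begin{definition}[Coherence]
Consider a frame with set of states~$C$ and an anchoring with
$N\subseteq C$. A diagram on~$C$ is \emph{coherent} if for every $x\in C$,
\begin{enumerate}
\item $x$ is locally correct, and
\item $H_x$ and $\tau_x$ form a solution of $v(x)$ when each $h\in H_x^d$
  is given the type $\tp(d,x,\tgt(h))$.
\end{enumerate}
\end{definition}

\begin{lemma}[Existence]\label{lem:existence}
For every successful base, there are a frame with set of states
$C\supseteq N$ and a coherent diagram on~$C$ extending~$\Delta_0$ such that
\begin{enumerate}
\item the edges within $C\setminus N$, regardless of direction, form a
  rooted forest;
\item for every infinite branch $z_0,z_1,\dots$ of this forest, the
  diagrams obtained by pulling back along $\sx\mapsto z_j$,
  $\sy\mapsto z_{j+1}$ form a word that is not descending.
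\end{enumerate}
If the logic is countably branching, then $C$ is countable.
\end{lemma}

\begin{proof}
Fix a positional winning strategy in the node game. It assigns to each
$\pi=(\Delta,u,q)\in\Win$ a set $Z_\pi\subseteq\Win$ with
$\pi\in g(Z_\pi)$. Choose a solution witnessing that
$(v(\sx),U(\pi,Z_\pi),u)$ is solvable. To each of its ports except the
distinguished one, assign an option of~$\pi$ of the same type that is a
jump or a step into~$Z_\pi$.

Likewise, choose for each anchor~$w$ a solution of $v(w)$ with types in
$U(w,\Win)$, and assign to each port a jump or a step into $\Win$ of the
same type. Such a solution exists because the base is successful. If $w$ is
named, (A1) lets us choose it to be $W_w$-absorbing.

\emph{The frame.} Start with the anchors and their solutions. Whenever a
port~$h$ of a state has been assigned a step to a node~$\pi$, create a new
state carrying $\pi$ and a fresh copy of the solution for~$\pi$. Let $h$
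and the distinguished port of the new state, which have opposite
directions, be the two ends of an edge. Continue with the new states. They
form a forest whose roots are the states created from anchors. Each new
state~$z$ comes with a state diagram, which we regard as a diagram on
$N\cup\{z\}$. Each edge from a parent~$z$ to a child~$z'$ in the forest
comes with the edge diagram of its step, which we regard as a diagram on
$N\cup\{z,z'\}$. It extends the diagrams of $z$ and~$z'$. If the logic is
countably branching, only countably many states and ports arise.

Next, consider each $d$-port~$h$ of a state~$x$ that has been assigned a
jump to~$o$. Add a port of type $\tp(\bar d,o,x)$ at~$o$, and let it form
an edge with~$h$. This type is in~$W_o$ by the definition of jumps. Jumps
occur only if there are nominals, so at most countably many ports are
added. By absorption, the enlarged port set of~$o$ has an admissible
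structure that solves $v(o)$, and we take this as~$\tau_o$. All ports are
now ends of edges, so we have a frame.

\emph{The diagram.} The labels $\ell(x)$ are given by $\Delta_0$ and the
state diagrams. Say that a map~$f$ into $\mathbb Q$ \emph{represents} a
total preorder~$\succeq$ if $\alpha\succeq\alpha'$ is equivalent to
$f(\alpha)\ge f(\alpha')$. As $\mathbb Q$ is dense and has no endpoints, a
representation of a restriction of a finite total preorder extends to a
representation of the whole preorder. For each $\kappa\in K$, define
$f_\kappa\colon C\times\FL\to\mathbb Q$ in stages. First represent the
preorder $\succeq_\kappa$ of~$\Delta_0$. Extend to $\{z\}\times\FL$ for
each root~$z$, using its state diagram, and then from each parent to each
of its children, using the edge diagram. The preorders represented by
the~$f_\kappa$ give a diagram on~$C$ that extends $\Delta_0$ and all the
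state and edge diagrams.

All states are locally correct in this diagram, since they are so in
$\Delta_0$ or in their state diagrams. By the definition of options, each
$h\in H_x^d$ has type $\tp(d,x,\tgt(h))$ in the solution at~$x$; this
includes the distinguished and the added ports. So the diagram is coherent.
Finally, the nodes along an infinite branch form a play that follows the
winning strategy, and their third components form the run of~$\mathsf B$
from~$q_0$ on the edge diagrams of the branch. This run is accepting, so
the word is not descending.\qed
\end{proof}

\begin{lemma}[Truth]\label{lem:truth}
In the frame of Lemma~\ref{lem:existence}, interpret nominals by~$\iota$
and let an atom~$p$ hold at~$x$ iff $p\in\ell(x)$. Then every
$\psi\in\ell(x)$ holds at~$x$. In particular, $\chi$ holds at~$x_0$.
\end{lemma}

\begin{proof}
We give $\exists$ a strategy in the evaluation game under which every round
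follows~$\rhd$, so that the play stays among the pairs $(x,\psi)$ with
$\psi\in\ell(x)$. Except at modal formulas, local correctness provides the
required moves, and it also ensures that she wins at terminal pairs. At
$(x,\psi)$ with $\psi=\heartsuit(\phi_1,\dots,\phi_r)$, she plays
\[
  A_j=\{\tgt(h)\mid h\in H_x,\ (x,\psi)\rhd(\tgt(h),\phi_j)\}.
\]
The preimage of $A_j$ in $H_x$ is the set of ports whose label contains
$(\psi,j)$. So the move is legal by coherence and naturality, and $\exists$
wins all finite plays.

Suppose that in some infinite play, the largest priority occurring
infinitely often is an odd number~$\kappa$. From some round on, the play
descends weakly in~$\succeq_\kappa$, and it descends strictly infinitely
often. Hence no pair occurs infinitely often. Since $\FL$ is finite, every
state is visited only finitely often. We pass to a descending tail of the
play that avoids the finite set~$N$. Each round in this tail stays at its
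state or follows an edge of the forest, upwards or downwards.

Let $z_0$ be a state of least depth in the tail. After its last visit
to~$z_0$, the play moves to a child~$z_1$ and never leaves the subtree
of~$z_1$. After its last visit to~$z_1$, it moves to a child~$z_2$, and so
on. Let $(z_j,\psi_j)$ be the last pair at~$z_j$. By transitivity,
$(z_j,\psi_j)\succeq_\kappa(z_{j+1},\psi_{j+1})$ for all~$j$. Infinitely
many of these comparisons are strict, because the finite segments between
these pairs cover the rest of the play. So the branch through
$z_0,z_1,\dots$ yields a descending word, contrary to
Lemma~\ref{lem:existence}.\qed
\end{proof}

\noindent For the other direction we use a form of the signatures
of~\cite{SE89}.

\begin{lemma}[Ranking]\label{lem:rank}
Let $\chi$ hold at a state~$x_0$ of a model that interprets the nominals
by~$\iota$. Then there are an anchoring $(N,x_0,\iota)$ with
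$N\subseteq C$ and $|N|\le m+1$, and a coherent diagram on~$C$ with
$\chi\in\ell(x_0)$, such that no $\succeq_\kappa$ has an infinite strictly
descending chain.
\end{lemma}

\begin{proof}
Let $\ell(x)$ be the set of formulas in~$\FL$ that hold at~$x$. Fix a
positional strategy for~$\exists$ that wins from all pairs $(x,\psi)$ with
$\psi\in\ell(x)$. Let $N$ consist of~$x_0$, the named states, and the
states chosen by the strategy at the pairs $(x_0,\gE\phi)$ with
$\gE\phi\in\ell(x_0)$.

For a winning pair~$\alpha$, write $\alpha\to\alpha'$ if one round played
according to the strategy can lead from $\alpha$ to~$\alpha'$. The priority
of this round is that of the formula in~$\alpha$. For $\kappa\in K$, write
$\alpha\gg_\kappa\alpha'$ if there is a nonempty $\to$-path from $\alpha$
to~$\alpha'$ on which the largest priority of a round is~$\kappa$. An
infinite $\gg_\kappa$-chain would give a losing play. So we can define
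ordinals
\[
  \rho_\kappa(\alpha)=\sup\{\rho_\kappa(\alpha')+1\mid
  \alpha\gg_\kappa\alpha'\}\qquad(\alpha\in C\times\FL),
\]
and let $\succeq_\kappa$ compare pairs by~$\rho_\kappa$.

Let $\alpha\to\alpha'$ have priority at most~$\kappa$. Then
$\alpha'\gg_\kappa\alpha''$ implies $\alpha\gg_\kappa\alpha''$, so
$\rho_\kappa(\alpha)\ge\rho_\kappa(\alpha')$. If the priority
equals~$\kappa$, then $\alpha\gg_\kappa\alpha'$, and the inequality is
strict. Thus $\alpha\to\alpha'$ implies $\alpha\rhd\alpha'$. Moreover,
$(x_0,\psi)\rhd(x_0,\psi)$ for global $\psi\in\ell(x_0)$, as
$\Omega(\psi)=0$. This proves local correctness.

Finally, let the strategy choose $A_1,\dots,A_r$ at $(x,\psi)$, where
$\psi=\heartsuit(\phi_1,\dots,\phi_r)\in\ell(x)$. By naturality, $\tau_x$
lies in the lifting of the preimages of the $A_j$ in~$H_x$. Every port with
target in~$A_j$ has $(\psi,j)$ in its label, so the literal for~$\psi$
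holds by monotonicity.\qed
\end{proof}

\begin{lemma}[Soundness]\label{lem:sound}
If $\chi$ is satisfiable, then some base is successful.
\end{lemma}

\begin{proof}
Take a model with the anchoring and diagram of Lemma~\ref{lem:rank}, and
rename states so that $N\subseteq\{0,\dots,m\}$. Give all ports their types
as in the definition of coherence. Let $\Delta_0$ be the restriction of the
diagram to~$N$. For each named~$o$, use (A2) to choose $(S_o,W_o)$ such
that the set of types of the ports at~$o$ lies between $S_o$ and~$W_o$.
This defines a base.

For states $x,y$ that are not named, let $\Delta_x$ and $\Gamma_{xy}$ be
the pullbacks of the diagram along the maps that fix~$N$ and send $\sx$
to~$x$ and $\sy$ to~$y$. These maps need not be injective. Since $x$ and
$y$ are locally correct and not named, $\Delta_x$ is a state diagram and
$\Gamma_{xy}$ is an edge diagram. For a port~$h$ of type~$u$ at such a
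state~$x$, put $\pi(h,q)=(\Delta_x,u,q)$.

Every port $h'\in H_x^d$ determines an option of $\pi(h,q)$ with the same
type as~$h'$. If its target is a named state~$o$, the option is the jump
to~$o$ in direction~$d$; this is available because the opposite port has
type $\tp(\bar d,o,x)\in W_o$. If its target~$y$ is not named, the option
is the step given by $d$ and~$\Gamma_{xy}$, which leads to
$\pi(\overline{h'},\delta(q,\Gamma_{xy}))$.

We claim that $\pi(h,q_0)\in\Win$. In the node game, $\exists$ keeps track
of a port that represents the current node. At $\pi(h,q)$, she plays the
set~$Z$ of nodes reached by the steps determined by the ports $h'\ne h$
at~$x$. This is legal, as witnessed by the solution on~$H_x$ with $h$
distinguished. When $\forall$ chooses a node in~$Z$, she picks a port~$h'$
that gave rise to it and continues with~$\overline{h'}$. An infinite play
thus follows the run of~$\mathsf B$ on a word
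$\Gamma_{y_0y_1}\Gamma_{y_1y_2}\dots$ for some states~$y_j$. If this word
were descending, some $\succeq_\kappa$ would have an infinite strictly
descending chain in $C\times\FL$. So $\mathsf B$ accepts, which proves the
claim.

In the same way, every port~$h'$ at an anchor~$w$ determines an option
of~$w$ of the same type: a jump if its target is named, and otherwise a
step to $\pi(\overline{h'},q_0)\in\Win$. So $U(w,\Win)$ contains the types
of all ports at~$w$. If $w$ is named, it therefore contains~$S_w$.
Otherwise, the solution on $H_w$ shows that $(v(w),U(w,\Win))$ is
solvable.\qed
\end{proof}

\section{Limits in the Presence of Nominals}\label{sec:limits}

Tractable one-step satisfiability alone does not suffice for the second
part of Theorem~\ref{thm:main}, and the Balancing Lemma does not extend to
nominals. The integer case of the next theorem is essentially due to
Bonatti and Peron~\cite{BP04}, as is the idea of enforcing a grid by
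well-foundedness. Our proof also covers real weights, which cannot bound
the number of neighbours locally.

\begin{theorem}\label{thm:undec}
With three edge labels, one nominal and a global assumption, satisfiability
is undecidable for the two-way Presburger $\mu$-calculus, and for the
two-way real-weighted $\mu$-calculus over balanced frames.
\end{theorem}

\begin{proof}
We reduce from the undecidable problem of tiling $\mathbb N^2$ with a given
finite set of Wang tiles~\cite{Berger66}, and regard Presburger frames as
balanced frames with all weights~$1$. Let $R=\{\lc,\lh,\lv\}$, and let
$\gamma$ be the relation $(\lh;\lv)\cup(\lv;\lh)$. Its box and converse box
are
\[
 [\gamma]\phi=[\lh][\lv]\phi\wedge[\lv][\lh]\phi,\qquad
 [\bar\gamma]\phi=[\bar\lv][\bar\lh]\phi\wedge[\bar\lh][\bar\lv]\phi.
\]
Use one atom per tile. Let $\phi_0$ say that the current state has exactly
one tile, has an $\lh$-successor and a $\lv$-successor, and that all such
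successors have tiles that match horizontally and vertically, respectively.
Consider $\gA(\phi_0\wedge\phi_1\wedge\phi_2)$, where
\begin{align*}
 \phi_1&=(\#_\lc\le1)\wedge(i\vee(\#_{\bar\lc}\ge1))
          \wedge\mu X.\,[\bar\lc]X,\\
 \phi_2&=\mu Y.\,[\bar\gamma][\gamma][\bar\lc]\,
          \nu Z.\,(Y\wedge[\bar\lc]Z).
\end{align*}
The formula $\phi_2$ holds everywhere iff the relation
$\gamma^{-1};\gamma;(\lc^{-1})^+$ has no infinite path. A tiling gives a
model on the grid with unit weights, in which $\lc$ is the successor
relation of an enumeration of the grid starting at the named state. Here
$\phi_2$ holds because $\gamma^{-1};\gamma$ is contained in the identity.

Conversely, take a balanced model. We first show that one $\lc$-path
contains all states. By $\phi_1$, every nonempty set of states has an
element with no $\lc$-predecessor in the set. Let $y_0$ be the named state.
Suppose that $y_0,\dots,y_j$ are distinct and that the $\lc$-edges from
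$y_l$ to $y_{l+1}$ have total weight~$1$ for each $l<j$. If other states
remain, choose one, $y_{j+1}$, whose $\lc$-predecessors are all among
$y_0,\dots,y_j$. It has incoming $\lc$-weight at least~$1$, and
$y_0,\dots,y_{j-1}$ have no outgoing $\lc$-weight left. So the $\lc$-edges
from $y_j$ to $y_{j+1}$ have total weight~$1$. If the resulting sequence
were infinite and still omitted a state, some omitted state would have all
its $\lc$-predecessors in the sequence. It would then have none at all,
contrary to~$\phi_1$.

Now suppose that a state has distinct $\gamma$-successors $y$ and~$y'$,
with $y$ earlier on the path. Then $\gamma^{-1};\gamma;(\lc^{-1})^+$
relates $y$ to itself, contrary to~$\phi_2$. So $\gamma$ is functional.
Choose maps $f$ and $f'$ that select an $\lh$-successor and a
$\lv$-successor of each state. They commute, and placing the tile of
$f^j(f'^{\,l}(y_0))$ at $(j,l)$ tiles $\mathbb N^2$.\qed
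\end{proof}

\noindent Even when ports can be duplicated freely, the bound on absorption
lists cannot be dropped unless $\ExpTime=\NExpTime$.

\begin{proposition}
There is a countably branching two-way logic with $t(n)=2^{\bigO(n^2)}$ in
which every solution is absorbing for the set of its own types, but where
satisfiability of fixpoint-free formulas with one nominal is
\NExpTime-hard.
\end{proposition}

\begin{proof}
Take $|R|=1$, $T=\Pow\times\Pow$ and $\Adm(H)=\{(H^+,H^-)\}$ for
countable~$H$. Use boxes and diamonds in both directions, and operators
$\mathsf P_r$ of arity~$2r$ with
\[
 (Y^+,Y^-)\in\sem{\mathsf P_r}(A_1,B_1,\dots,A_r,B_r)\iff
 Y^+\times Y^+\subseteq\textstyle\bigcup_jA_j\times B_j.
\]
Duplicating ports preserves solutions. So does deleting all ports except
the distinguished one and one witness for each diamond, which gives the
bound on $t(n)$.

It is \NExpTime-hard to decide $3$-colourability of a graph on $\{0,1\}^s$
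whose edges are specified by a circuit~\cite{PY86}. Use $s$-tuples of atoms
$\vec a,\vec b,\vec z$, an atom for each gate, and three colour atoms,
which a global assumption makes mutually exclusive. The usual polynomial
formula for a binary tree makes all values of $(\vec a,\vec b)$ occur at
depth~$2s$. Require each state at that depth to evaluate the circuit on
$(\vec a,\vec b)$, to pass $(\vec a,\vec b)$ to all its successors, and, if
the circuit accepts, to satisfy
\[
 \textstyle\bigvee_{p\ne p'}\bigl(
 \Diamond(\vec z=\vec a\wedge p\wedge\Diamond^-i)\wedge
 \Diamond(\vec z=\vec b\wedge p'\wedge\Diamond^-i)\bigr),
\]
where $p,p'$ range over the colours. Finally, require the state named~$i$
to satisfy $\mathsf P_{2s+3}$ applied to the pairs $(z_j,\neg z_j)$,
$(\neg z_j,z_j)$ and $(p,p)$. This says that any two of its successors that
agree on~$\vec z$ have the same colour. So every model determines a proper
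colouring. Conversely, a proper colouring gives a model consisting of the
tree, the required coloured successors, and a separate state named~$i$ with
edges to these successors.\qed
\end{proof}

\section{Conclusion}

The \ExpTime{} criterion of Hausmann and Schr\"oder extends to converse and
the universal modality once the one-step problem is given a distinguished
port. This covers two-way Presburger constraints and two-way polynomial
constraints on real weights. In countably branching logics, nominals can be
added when absorption lists are computable in exponential time. For real
weights this draws a sharp line: the logic with converse and nominals is in
\ExpTime{} if the two ends of an edge are weighted independently, and
undecidable, with three edge labels, if their weights must agree.

Our models are usually infinite, and the invariant measures we construct
have infinite mass in general. We have not settled satisfiability over
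finite models, over Markov chains with a stationary probability
distribution, or for time reversal combined with nominals.

\end{document}
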